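# A Short Analysis of Spectral Clustering in the Extended Planted Partition Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the exact recovery guarantee of Chaudhuri, Chung and Tsiatas (2012) for spectral clustering of graphs with general degrees. Their main theorem has a uniform and a general form. We prove the uniform form as published, without its side conditions. The general form is false as published. We prove it with three corrections and smaller constants, and show by example that none of the three corrections can be dropped.

The proof of the general form needs no concentration bound for a Laplacian. We normalize both the adjacency matrix and its expectation by the *observed* degrees, after which three short lemmas suffice.

**Keywords:** Spectral clustering, planted partition, degree correction

## 1. Introduction

The Extended Planted Partition (EPP) model describes random graphs in which hidden communities coexist with uneven degrees. Chaudhuri et al. (2012), henceforth CCT, gave a spectral algorithm for it that is not told the edge probabilities. It computes a subspace from half of the nodes, projects the other half onto it, and groups nearby points. Their main theorem, stated as Theorem 2 for uniform weights and Theorem 3 in general, asserts that every node is classified correctly when the clusters are well separated.

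Their analysis has fourteen lemmas. Its core is a comparison of $\hat S^{-1}\hat A$ with $(\mathbb E\hat S)^{-1}\mathbb E\hat A$, where $\hat A$ is the adjacency matrix and $\hat S$ is the diagonal matrix of regularized degrees. This requires tracking the fluctuations of the degrees in operator norm, which they do by passing to the symmetric Laplacian and back.

We compare $\hat S^{-1}\hat A$ with $\hat S^{-1}\mathbb E\hat A$ instead. The latter matrix is random, but it has rank at most $k$ and its rows are multiples of the cluster centers. Nothing else about it is needed. The degrees then matter only up to a constant factor, and one application of Bernstein's inequality controls the subspace.

**What is proved.** Our Theorem 2 contains Theorem 2 of CCT, for the algorithm as published. We do not prove their Theorem 3 verbatim, because it has counterexamples. Our Theorem 3 differs from it in three places.

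1. The separation must exceed the *largest* threshold $\lambda_u$ in a cluster. The published statement has the smallest.
2. The subspace is the top singular subspace of $\hat S^{-1}\hat A$, as in the proof of Lemma 8 of CCT. Their pseudocode names the bottom singular subspace of $I-\hat S^{-1}\hat A$, which is different.
3. The noise level must account for the column variances of $\hat S^{-1}\hat A$ as well as the row variances. For balanced clusters this costs only a constant factor.

Section 5 shows that undoing any one of these changes makes the theorem false, whatever the constants.

## 2. Preliminaries

**Extended Planted Partition Model.** A set $V$ of $n$ nodes, $n$ even, is partitioned into clusters $V_1,\dots,V_k$, with $k\ge2$. Each node has a weight $d_u>0$. Each pair $\{u,v\}$ is an edge independently, with probability $p_{uv}=pd_ud_v$ inside a cluster and $p_{uv}=qd_ud_v$ otherwise. As in the calculations of CCT, $u=v$ is allowed, and a loop adds one to the degree. The expected degree of $u\in V_i$ is
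$$t_u=d_uZ_i>0,\qquad Z_i=p\sum_{v\in V_i}d_v+q\sum_{v\notin V_i}d_v .$$

**Notation.** Norms are Euclidean or spectral. Fix $\tau\ge0$ and $\delta\in(0,1)$, and put
$$s_u=t_u+\tau,\qquad m_i=\min_{u\in V_i}t_u,\qquad w_{\min}=\min_i|V_i|/n,$$
$$\ell=\ln(2n/\delta),\qquad L=\ln(6n/\delta),\qquad K=\ln(6kn/\delta).$$

**Separation, Size and Noise.** Define nonnegative numbers $g_{ij}$, $W_i$ and $\sigma$ by
$$g_{ij}^2=\Big(\frac p{Z_i}-\frac q{Z_j}\Big)^2\sum_{u\in V_i}d_u^2+\Big(\frac p{Z_j}-\frac q{Z_i}\Big)^2\sum_{u\in V_j}d_u^2,$$
$$W_i^2=\sum_{u\in V_i}\frac{t_u^2}{s_u^2},\qquad \sigma^2=\max_{v\in V}\ \max\Big\{\frac1{s_v},\ \sum_{u\in V}\frac{p_{uv}}{s_u^2}\Big\}.$$

**Spread Models.** A nonnegative vector $x$ is *spread* if $\sum_u x_u\ge\frac83\sqrt{\ln(4k/\delta)}\,\|x\|$. The model is spread if the vectors $(d_u)$, $(d_u^2)$ and $(t_u^2/s_u^2)$ are spread on each cluster. This is implied by conditions 2–4 of Lemma 4 of CCT, which both of their main theorems assume.

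**Restriction to a Half.** For $P\subset V$, let $X_u\in\{0,1\}^P$ indicate the neighbors of $u$ in $P$. Let $\deg_P(u)$ be their number, and let $t'_u=\mathbb E\deg_P(u)$. For $u\in V_i$ we have
$$\mathbb EX_u=t'_u\,\mu_i,$$
where the probability vector $\mu_i$, the *center* of the cluster, does not depend on $u$. Write $\hat A$ for the adjacency matrix of the subgraph on $P$, $A=\mathbb E\hat A$, and $\hat S=\mathrm{diag}(\deg_P(u)+\tau)_{u\in P}$.

## 3. Algorithm

The following is the algorithm of CCT, with both readings of its third step.

> **Algorithm 1.** *Input:* a graph, $k$, $\tau$, $\delta$.
>
> 1. Choose a uniformly random partition of $V$ into halves $P$ and $Q$.
> 2. Form $\hat M=\hat S^{-1}\hat A$.
> 3. Let $\Pi$ be the orthogonal projection onto the top $k$ right singular vectors of $\hat M$ (the *transition subspace*), or onto the bottom $k$ right singular vectors of $I-\hat M$ (the *Laplacian subspace*).
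> 4. For $u\in Q$, set
> $$Y_u=\frac{\Pi X_u}{\deg_P(u)},\qquad \lambda_u=\frac{9\sqrt{kK}}{\sqrt2\,\big(\deg_P(u)-8\sqrt{L\deg_P(u)}\big)} .$$
> 5. Until $Q$ is exhausted, take a remaining node $u$ with largest $\deg_P(u)$. Output it, together with all remaining $v$ such that $\|Y_u-Y_v\|\le\lambda_u+\lambda_v$, as one cluster, and remove these nodes.
> 6. Exchange $P$ and $Q$ and repeat Steps 2–5.

The threshold $\lambda_u$ is meaningful only when its denominator is positive, so we set $\lambda_u=\infty$ if $\deg_P(u)\le64L$. Let $\Lambda_i=\max_{u\in V_i}\lambda_u$. The output is *correct* if it consists of the sets $V_i\cap Q$ and $V_i\cap P$.

## 4. Analysis

Both main theorems rest on a deterministic criterion.

**Proposition 1** *Suppose that $\|Y_u-\Pi\mu_i\|<\lambda_u/2$ for all $i$ and $u\in V_i\cap Q$, and that $\|\Pi(\mu_i-\mu_j)\|\ge\frac32(\Lambda_i+\Lambda_j)$ for all $i\ne j$. Then Step 5 clusters $Q$ correctly.*

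**Theorem 2 (Main Theorem, uniform weights)** *There is an absolute constant $c$ with the following property. Let all weights equal $d$, let $\tau=0$, and suppose that*
$$p-q\ge c\left(\frac{\sqrt{q\ell}}{d\,w_{\min}\sqrt n}+\frac{\sqrt{kK}}{d^2\sqrt{nw_{\min}}}\right).$$
*Then Algorithm 1, with either subspace, is correct with probability at least $1-4\delta$.*

CCT assume in addition that the model is spread, that $q$ is a constant, and that no two clusters cover almost all of $V$.

**Theorem 3 (Main Theorem, general case)** *Run Algorithm 1 with the transition subspace on a spread EPP model. Outside an event of probability at most $4\delta$, its output is correct whenever*
$$g_{ij}\ge r_i+r_j\ \text{ for all } i\ne j,\qquad\text{where}\quad r_i=\frac{384\,\sigma\sqrt\ell}{W_i}+8\Lambda_i. \tag{1}$$

The wording reflects that the condition involves the random thresholds, as it does in CCT. In our notation, their Theorem 3 has failure probability $6\delta$, assumes $t_u\ge\frac{128}9L$ for all $u$, and uses
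$$r_i^{\mathrm{CCT}}=\frac{3072\sqrt\ell}{W_i\sqrt{\tau+m_i}}+16\min_{u\in V_i}\lambda_u. \tag{2}$$
With the minimum in (2) replaced by $\Lambda_i$, we recover their condition in two broad cases.

- Suppose $\max s_u\le8\min s_u$, which holds in every model once $\tau\ge\max t_u/7$. Then $\sigma^2\le\max s_u/(\min s_u)^2\le64/(\tau+m_i)$. So their condition implies (1), constants included.
- Suppose the $W_i$ agree up to a constant factor, and so do the $m_i$. The degrees within a cluster may be arbitrarily skewed. Since $\sum_us_u^{-2}\le\sum_jW_j^2/m_j^2$, we have $\sigma=O\big((\tau+m_i)^{-1/2}+\sqrt k\,W_i/m_i\big)$. By (3) below, the second term adds $O(\Lambda_i)$ to $r_i$. So their condition suffices up to a constant factor.

### 4.1. Main Lemmas

In Lemmas 4 and 5, the model is spread and $t_u\ge50L$ for all $u$. All three lemmas are proved in Appendix A.2.

**Lemma 4 (Splitting)** *With probability at least $1-2\delta$ over the split, the following hold for $P$, and likewise for $Q$.*

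1. *$\frac25t_u\le t'_u\le\frac35t_u$ for all $u\in V$.*
2. *$\sum_{u\in V_i\cap P}t_u^2/s_u^2\ge W_i^2/5$ for all $i$.*
3. *$\|\mu_i-\mu_j\|\ge g_{ij}/5$ for all $i\neq j$.*

**Lemma 5 (Concentration)** *Fix such a split and either choice of subspace. With probability at least $1-\delta$ over the edges:*

1. *$|\deg_P(u)-t'_u|\le1.6\sqrt{t'_uL}$ and $t_u/4\le\deg_P(u)\le t_u$ for all $u\in V$.*
2. *$\|\hat S^{-1}(\hat A-A)\|\le6.4\,\sigma\sqrt\ell$.*
3. *$\|Y_u-\Pi\mu_i\|<\lambda_u/2$ for all $i$ and $u\in V_i\cap Q$.*

**Lemma 6 (Low Rank; after McSherry, 2001)** *Let $M$ have rank at most $k$, and let $\Pi$ project onto the top $k$ right singular vectors of a matrix $\hat M$. Then $\|M(I-\Pi)\|\le2\|\hat M-M\|$. The same holds if $M$ is also positive semidefinite, $\hat M$ is symmetric, and $\Pi$ projects instead onto eigenvectors for the $k$ largest eigenvalues of $\hat M$.*

Let $\mathcal E$ be the event that the conclusions of Lemmas 4 and 5 hold for both halves, so that $\Pr[\mathcal E]\ge1-4\delta$. On $\mathcal E$, Lemma 5(1) gives
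$$\lambda_u\ge6\sqrt{kK}/t_u,\qquad\text{and}\qquad\lambda_u\le51\sqrt{kK}/t_u\ \text{ if }t_u\ge1024L. \tag{3}$$

### 4.2. Proofs of the Main Theorems

**Proof (Of Proposition 1)** By the triangle inequality, $\|Y_u-Y_v\|$ is less than $(\lambda_u+\lambda_v)/2$ within a cluster and greater than $\lambda_u+\lambda_v$ across clusters. Each round of Step 5 therefore removes exactly one cluster. ■

**Proof (Of Theorem 3)** Suppose first that some node has $t_u<50L$. By Bernstein's inequality, its degree is at most $61L$ with probability at least $1-\delta$. Then $\lambda_u=\infty$ and (1) fails, so there is nothing to prove. We may thus assume that all $t_u\ge 50L$, and work on $\mathcal E$.

Put $M=\hat S^{-1}A$. For $u\in V_i\cap P$, row $u$ of $M$ is $\beta_u\mu_i^\top$, where
$$\beta_u=\frac{t'_u}{\deg_P(u)+\tau}\ge\frac{2t_u}{5s_u}.$$
Hence $M$ has rank at most $k$. Moreover, the rows of $M(I-\Pi)$ indexed by $V_i\cap P$ form the outer product of $(\beta_u)$ with $(I-\Pi)\mu_i$. By Lemmas 4(2), 6 and 5(2),
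$$\frac{2W_i}{5\sqrt5}\,\|(I-\Pi)\mu_i\|\le\|M(I-\Pi)\|\le2\|\hat S^{-1}(\hat A-A)\|\le12.8\,\sigma\sqrt\ell .$$
So $\|(I-\Pi)\mu_i\|\le72\,\sigma\sqrt\ell/W_i$. With Lemma 4(3) and (1), this gives
$$\|\Pi(\mu_i-\mu_j)\|\ge\frac{g_{ij}}5-72\,\sigma\sqrt\ell\Big(\frac1{W_i}+\frac1{W_j}\Big)\ge\frac85(\Lambda_i+\Lambda_j).$$
By Lemma 5(3) and Proposition 1, $Q$ is clustered correctly. The same argument applies to $P$. ■

Theorem 2 is proved in Appendix A.1.

## 5. Lower Bounds

We now show that Algorithm 1 needs each of the three corrections.

**Theorem 7** *Consider any one of the following changes to Theorem 3.*

1. *Replace $\Lambda_i$ by $\min_{u\in V_i}\lambda_u$, and use either subspace.*
2. *Use the Laplacian subspace.*
3. *Replace $\sigma$ by $(\min_us_u)^{-1/2}+n^{-\epsilon}\sigma$, for any fixed $\epsilon>0$.*

*For each there is a sequence of spread models, with $\tau=0$ and $\delta=1/n$, such that with probability $1-o(1)$ the resulting condition (1) holds by a factor tending to infinity, all hypotheses of Theorem 3 of CCT hold, and the output is incorrect.*

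The proof is in Appendix A.4. By part 3, the extra noise term cannot be reduced by any power of $n$. The same example refutes the Laplacian concentration bound in Lemma 6 of CCT. That bound relies on their Lemma 15(2), which says that conjugation by a diagonal matrix preserves the spectral norm. Conjugation preserves eigenvalues, but it need not preserve singular values.

## 6. Related Work

The algorithm, the spread conditions and the overall plan of the analysis are due to CCT. The plan of splitting, projecting and comparing distances goes back to McSherry (2001), as does the argument of Lemma 6. Vu (2018) gives a short analysis along these lines for models without degree weights. It is the closest in spirit to ours, but it has no random normalization to handle. Our step from Lemma 6 to a single weighted center is that of Lemma 8 of CCT. Applying matrix concentration edge by edge follows Oliveira (2010) and Chung and Radcliffe (2011).

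The simplification here is the choice of $\hat S^{-1}A$ as the comparison matrix. It removes the need for Lemmas 6, 15, 16 and 17 of CCT.

Later work on degree-corrected models studies other algorithms. Qin and Rohe (2013) bound the fraction of misclustered nodes for the symmetric regularized Laplacian. They also observe that the values in Step 4 can be negative on real data. Su et al. (2017) obtain exact recovery from entrywise eigenvector bounds, under eigenvalue conditions. Lei and Zhu (2014) obtain it by refining an initial partition, and Liu et al. (2026) from eigenvectors of the adjacency matrix. We know of no earlier correction or second proof of the theorem of CCT.

In our third example, singular vectors are captured by high-degree nodes. Effects of this kind were found by Mihail and Papadimitriou (2002) for adjacency matrices, and by Florescu and Perkins (2016) for lopsided bipartite graphs.

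## Appendix A. Appendix

We use two standard inequalities, valid for all $y>0$.

**Hoeffding's inequality** (Hoeffding, 1963). If the $\xi_j$ are independent and lie in intervals of lengths $b_j$, then $|\sum_j(\xi_j-\mathbb E\xi_j)|\le\|b\|\sqrt{y/2}$ with probability at least $1-2e^{-y}$.

**Bernstein's inequality** (Tropp, 2012, Theorem 1.6). Let the $F_j$ be independent, mean-zero $m\times m$ matrices with $\|F_j\|\le R$. Suppose that $\|\sum_j\mathbb EF_jF_j^\top\|$ and $\|\sum_j\mathbb EF_j^\top F_j\|$ are at most $\rho^2$. Then $\|\sum_jF_j\|\le\rho\sqrt{2y}+\frac23Ry$ with probability at least $1-2me^{-y}$. The scalar inequality is the case $m=1$.

### A.1. Proof of Theorem 2

**Proof (Of Theorem 2)** Replacing $(d,p,q)$ by $(1,d^2p,d^2q)$ changes neither the model nor the hypothesis, so take $d=1$. With $n_i=|V_i|$, we then have $Z_i=qn+(p-q)n_i$ and $W_i=\sqrt{n_i}$. All implied constants below are absolute.

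Put $\nu=nw_{\min}$ and $\gamma=(p-q)\nu$. Then $\gamma\le\nu$, and the least expected degree is $t=qn+\gamma$. The hypothesis reads $\gamma\ge c(\sqrt{qn\ell}+\sqrt{kK\nu})$, which yields
$$\gamma\ge c^2kK,\qquad \alpha:=\gamma/t\ge c\sqrt{\ell/t}.$$
For large $c$, the first bound shows that the model is spread and that $t\ge1024L$. We work on $\mathcal E$.

In the sum $\sum_up_{uv}/t_u$, the cluster of $v$ contributes at most $1$, and each other node at most $1/n$. Thus $\sigma^2\le2/t$. If $n_i\le n_j$, then $Z_i\le Z_j$, and
$$g_{ij}\ge\frac{(p-q)\sqrt{n_i}}{Z_i}\ge\max\Big\{\frac{\alpha}{W_i},\ \frac{c\sqrt{kK}}{Z_i}\Big\}.$$
Together with (3), this gives $r_i+r_j=O(g_{ij}/c)$. For large $c$, the proof of Theorem 3 now covers the transition subspace.

For the Laplacian subspace, let $T=\mathrm{diag}(t'_u)_{u\in P}$, $B=I-T^{-1}A$ and $\hat B=I-\hat M$. Let $\mathcal C\subset\mathbb R^P$ be the $k$-dimensional space of vectors that are constant on each cluster. Then $B$ is the identity on $\mathcal C^\perp$. For $x\in\mathcal C$ with mean entry $\bar x$, and $u\in V_i\cap P$,
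$$(Bx)_u=(1-\alpha_i)(x_u-\bar x),\qquad\alpha_i=\frac{(p-q)|V_i\cap P|}{t'_u}.$$
By Lemma 4(1,2), $\alpha/3\le\alpha_i\le1$. So $B$ maps $\mathcal C$ to itself with norm at most $1-\alpha/3$. It follows that $\|B\|\le1$, and that $H=I-B^\top B$ vanishes on $\mathcal C^\perp$ and has eigenvalues at least $\alpha/3$ on $\mathcal C$.

By Lemma 5(1,2) and $L\le2\ell$, the matrix
$$B-\hat B=\hat S^{-1}(\hat A-A)+(\hat S^{-1}T-I)(I-B)$$
has norm $O(\sqrt{\ell/t})=O(\alpha/c)$. Hence $\hat H=I-\hat B^\top\hat B$ satisfies $\|\hat H-H\|=O(\alpha/c)$. The top $k$ eigenvectors of $\hat H$ span the Laplacian subspace, so Lemma 6 gives $\|(I-\Pi)H\|=O(\alpha/c)$.

The vector $z=\mu_i-\mu_j$ lies in $\mathcal C$, so $z=Hx$ for some $x$ with $\|x\|\le3\|z\|/\alpha$. Therefore $\|(I-\Pi)z\|=O(\|z\|/c)$. For large $c$,
$$\|\Pi z\|\ge\|z\|/2\ge g_{ij}/10\ge\tfrac32(\Lambda_i+\Lambda_j),$$
and Proposition 1 applies to each half. ■

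### A.2. Proofs of the main lemmas

**Proof (Of Lemma 4)** We use a standard way to sample the split: pair the nodes uniformly at random, and let a fair coin choose the member of each pair that joins $P$. For $x\ge0$ we have $(x_u-x_v)^2\le x_u^2+x_v^2$. Hoeffding's inequality, given the pairing, therefore shows that with probability at least $1-2e^{-y}$,
$$\Big|\sum_{u\in P}x_u-\frac12\sum_{u\in V}x_u\Big|\le\|x\|\sqrt{y/2}. \tag{4}$$
This event is symmetric in $P$ and $Q$.

Apply (4) with $y=L$ to the $n$ vectors $(p_{uv})_v$. Here $\|x\|^2\le t_u$, so the deviation is at most $t_u/10$, which proves part 1. Apply it also with $y=\ln(4k/\delta)$ to the $3k$ spread vectors. Each half receives at least a fraction $\frac12-\frac3{8\sqrt2}>\frac15$ of each sum, which proves part 2. The total failure probability is at most $\delta/3+3\delta/2<2\delta$.

For part 3, let $Z'_i$ be $Z_i$ with its sums restricted to $P$. The coordinate of $\mu_i-\mu_j$ at $v\in V_i\cap P$ is $d_v(pZ'_j-qZ'_i)/(Z'_iZ'_j)$, and
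$$pZ'_j-qZ'_i=(p-q)\Big((p+q)\sum_{u\in V_j\cap P}d_u+q\sum_{u\in P\setminus(V_i\cup V_j)}d_u\Big).$$
The same identity holds with $V$ in place of $P$, so $|pZ'_j-qZ'_i|\ge\frac15|pZ_j-qZ_i|$. Also $Z'_iZ'_j\le\frac9{25}Z_iZ_j$, and $P$ holds at least a fifth of $\sum_{v\in V_i}d_v^2$. Summing squares over $V_i\cap P$, and symmetrically over $V_j\cap P$, gives $\|\mu_i-\mu_j\|\ge\frac{\sqrt5}9g_{ij}\ge g_{ij}/5$. ■

**Proof (Of Lemma 5)** *Part 1.* We have $t'_u\ge20L$. By Bernstein's inequality, except with probability $\delta/3$, every $u$ satisfies
$$|\deg_P(u)-t'_u|\le\sqrt{2t'_uL}+\tfrac23L\le1.6\sqrt{t'_uL}\le\tfrac38t'_u .$$
Lemma 4(1) then places $\deg_P(u)$ in $[t_u/4,\,t_u]$.

*Part 2.* Let $S=\mathrm{diag}(s_u)_{u\in P}$. Then $S^{-1}(\hat A-A)$ is the sum, over pairs in $P$, of the independent matrices
$$(\hat A_{uv}-p_{uv})\Big(\frac{e_ue_v^\top}{s_u}+\frac{e_ve_u^\top}{s_v}\Big),$$
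where only one of the two terms is present if $u=v$. Each has norm at most $1/\min s_u\le\sigma/\sqrt{50L}$. The two variance matrices are diagonal. Their entries at $v$ are at most $t_v/s_v^2$ and $\sum_up_{uv}/s_u^2$ respectively, so both have norm at most $\sigma^2$.

Bernstein's inequality with $y=\ell$ gives $\|S^{-1}(\hat A-A)\|\le1.6\,\sigma\sqrt\ell$, except with probability $\delta/2$. By part 1, $\|\hat S^{-1}S\|\le4$, and the claim follows.

*Part 3.* Condition on the edges inside $P$. This fixes $\Pi$ and does not affect the law of $X_u$ for $u\in Q$. Apply Hoeffding's inequality with $y=K$ along each vector of an orthonormal basis of the subspace. Except with probability $\delta/6$, we get $\|\Pi(X_u-\mathbb EX_u)\|\le\sqrt{kK/2}$ for all $u\in Q$. For $u\in V_i\cap Q$,
$$\deg_P(u)\,(Y_u-\Pi\mu_i)=\Pi(X_u-\mathbb EX_u)+(t'_u-\deg_P(u))\,\Pi\mu_i .$$
Since $\|\mu_i\|^2=\sum_{v\in P}(p_{uv}/t'_u)^2\le1/t'_u$, part 1 bounds the last term by $1.6\sqrt L$. Hence $\|Y_u-\Pi\mu_i\|\le3\sqrt{kK}/\deg_P(u)<\lambda_u/2$.

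The three failure probabilities sum to $\delta$. ■

**Proof (Of Lemma 6)** Let $\eta=\|\hat M-M\|$. By Weyl's inequalities, every discarded singular value of $\hat M$, or eigenvalue in the second case, has modulus at most $\eta$. So $\|M(I-\Pi)\|\le\|\hat M(I-\Pi)\|+\eta\le2\eta$. ■

### A.3. A family of examples

Take $p=1$, $q=0$, $\tau=0$ and $\delta=1/n$, and let $N\to\infty$. For integers $a\le b<2a$, a cluster of *type* $(a,b)$ has $N^a$ *heavy* nodes of weight $1$ and $N^b$ *light* nodes of weight $N^{a-b}$. Their expected degrees are $2N^a$ and $2N^{2a-b}$. If $V_i$ has type $(a_i,b_i)$, the definitions give
$$g_{ij}^2=\Theta(N^{-a_i}+N^{-a_j}),\qquad W_i^2=\Theta(N^{b_i}),\qquad\sigma^2=\Theta\big(\max_iN^{2b_i-3a_i}\big).$$

All cluster sizes and expected degrees are at least $N$, while $L=O(\ln N)$. For every $\tau$, each vector in the spread conditions attains its maximum on all heavy nodes, so $\sum_ux_u\ge\sqrt N\|x\|$. Thus the model is spread and meets all side conditions of CCT.

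With probability $1-o(1)$, the event $\mathcal E$ holds, and then $\lambda_u=\Theta(\sqrt{\ln N}/t_u)$ by (3). By (4), we may also assume that each half contains a constant fraction of the heavy nodes and of the light nodes of each cluster.

### A.4. Proofs from Section 5

**Proof (Of Theorem 7)** All statements below hold with probability $1-o(1)$, and $\tilde O$ hides logarithms. In each case $r_i^{\mathrm{CCT}}=O(r_i)$, so the condition of CCT follows once $r_i+r_j=o(g_{ij})$.

*Part 1.* Take two clusters of type $(3,5)$. Then $g_{12}=\Theta(N^{-3/2})$, whereas $\sigma/W_i=\Theta(N^{-2})$ and $\min_{u\in V_i}\lambda_u=\tilde O(N^{-3})$. So the modified condition holds.

However, $\|\Pi(\mu_1-\mu_2)\|\le\|\mu_1\|+\|\mu_2\|=O(N^{-3/2})$, while each light node $v$ has $\lambda_v=\Omega(N^{-1})$. By Lemma 5(3), every light node of $Q$, from both clusters, passes the test in the first round of Step 5.

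*Part 2.* Take two clusters of type $(5,7)$. Then $g_{12}=\Theta(N^{-5/2})$, $\sigma/W_i=\Theta(N^{-4})$ and $\Lambda_i=\tilde O(N^{-3})$. So (1) holds.

Each $V_i\cap P$ is connected, since its heavy nodes form a clique and a given light node misses all of them with probability $e^{-\Omega(N^3)}$. The kernel of $I-\hat M$ is therefore spanned by the indicators of these two sets, and it is the Laplacian subspace. Hence $\|\Pi\mu_i\|=|V_i\cap P|^{-1/2}=O(N^{-7/2})$. Light nodes have $\lambda_v=\Omega(N^{-3})$, so again all of them pass the test in the first round.

*Part 3.* Fix an integer $h\ge1/\epsilon$. Let $V_1$ have type $(2h+1,3h+2)$. Let $V_2$ and $V_3$ have type $(h,h)$, so that they are cliques. Then
$$g_{ij}=\Theta(N^{-h/2}),\qquad m_i=2N^h,\qquad\Lambda_i=\tilde O(N^{-h}),\qquad W_i\ge N^{h/2},\qquad\sigma=\Theta(\sqrt N).$$
The replacement for $\sigma$ is $O(N^{-1/2})$, so the modified condition holds.

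The matrix $\hat M$ is block diagonal, and its two clique blocks have norm $1$. Fix three heavy nodes of $V_1\cap P$. By Bernstein's inequality, each has $\Theta(N^{2h+1})$ light neighbors in $P$ that are adjacent to neither of the other two. These neighbors have degree $\Theta(N^h)$. Restricted to their rows, the three columns of $\hat M$ are orthogonal and have squared norm $\Theta(N)$.

The block of $V_1$ thus has three singular values of size $\Omega(\sqrt N)$, so the transition subspace is supported on $V_1$. Consequently $Y_u=0$ for all $u\in(V_2\cup V_3)\cap Q$. A round of Step 5 that starts in $V_2\cup V_3$ takes all remaining nodes of both cliques, so the output is incorrect.

Finally, the block of $V_1$ in $(\mathbb E\hat S)^{-1}A$ has rank one. Hence $\|\hat M-(\mathbb E\hat S)^{-1}A\|=\Omega(\sqrt N)$, whereas Lemma 6 of CCT would make this norm $o(1)$. ■
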